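# The cost of recovering robust solutions of quadratic problems with hidden convexity under interval uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how much a single-scenario optimality certificate helps in computing a robust solution of a non-convex quadratic problem with one ellipsoidal constraint, whose matrix depends on a fixed number $k$ of interval parameters. The data are bounded, well conditioned and strictly feasible, and cost is measured in matrix–vector products. When a certificate exists, $\widetilde O(\varepsilon^{-1/2})$ products give the optimal value to accuracy $\varepsilon$. We show that solutions are harder to obtain. If $k\ge2$ and the perturbations have size $\rho$, with $C\varepsilon\le\rho\le1$, then every randomized algorithm needs $\Omega(\varepsilon^{-1/2}(\rho/\varepsilon)^{(k-1)/2})$ products, in dimension polynomial in $1/\varepsilon$. This holds even if the homogenized data have a convex joint range and the optimal value and certificate are given. We match the bound up to logarithmic factors. We also give a counterexample, asked for by Flores-Bazán, García and Pérez, to a published sufficient condition for the existence of a certificate.

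**Keywords** Robust optimization · Interval uncertainty · Joint-range convexity · Solution recovery · Matrix–vector complexity

**Mathematics Subject Classification** 90C20 · 90C26 · 90C46 · 90C60

## 1 Introduction

Consider the robust quadratic model problem

$$
\begin{aligned}
\min_{x\in\mathbb R^n}\ & f(x)=\tfrac12x^TAx+a^Tx\\
\text{s.t. }\ & g(x;\mu,\delta)=\tfrac12x^T\Big(B_0+\sum_{i=1}^k\mu_iB_i\Big)x+\Big(b_0+\sum_{j=1}^l\delta_jb_j\Big)^Tx+\beta\le0,
\end{aligned}\tag{QP}
$$

where the matrices are symmetric and the constraint must hold in every scenario $(\mu,\delta)\in[-1,1]^{k+l}$. Let $f^*$ be its optimal value. A *certificate* consists of a multiplier $\lambda\ge0$ and one scenario $(\mu,\delta)$ such that

$$
f(x)+\lambda g(x;\mu,\delta)\ge f^*\qquad\forall x\in\mathbb R^n. \tag{1.1}
$$

At a robust solution, (1.1) amounts to the first-order, complementary slackness and second-order conditions of Jeyakumar and Li [12]. They studied one matrix interval and derived these conditions from the convexity of a joint range of quadratic forms. They also observed that the robust solution then solves a tractable problem with a single scenario [12, Remark 4.1].

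The derivation extends to any number of intervals (Lemma 2.1). However, a solution of the single-scenario problem need not be robust feasible. Our aim is to determine how far the computational benefit extends.

Without uncertainty, $\widetilde O(\varepsilon^{-1/2})$ matrix–vector products suffice for accuracy $\varepsilon$ [8,11,13,19]. This nominal cost is optimal already for eigenvector problems [7,18]. Problems with a fixed number of constraints admit polynomial-time algorithms that read the whole matrices [6]. For two constraints, a solution can be extracted from an exact semidefinite relaxation [2]. We know of no earlier result that determines the number of products needed to recover a solution under hidden convexity with several constraints.

The paper has three contributions. The first two concern fixed $k,l$ and normalized data (Definition 2.1), with $\|B_i\|\le\rho_i$ and $1\ge\rho_1\ge\dots\ge\rho_k>0$.

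First, for $k\ge2$ and $\varepsilon\le c\rho_k$, we construct problems with a convex joint range on which an $\varepsilon$-solution costs

$$
\Omega\big(\varepsilon^{-1/2}(\rho_k/\varepsilon)^{(k-1)/2}\big)
$$

products. The algorithm may be given the whole constraint, the optimal value and a certificate.

Second, we show that whenever a certificate exists,

$$
\widetilde O\Big(\varepsilon^{-1/2}\prod_{i=2}^k\big(1+\sqrt{\rho_i/\varepsilon}\big)\Big)
$$

products suffice. The widest matrix interval and the intervals in the linear term do not appear in this bound. The two bounds agree up to logarithms when $\rho_2,\dots,\rho_k$ are comparable. Thus, at a fixed level of uncertainty, a certificate guarantees the nominal cost for one matrix interval, and for no larger number.

Third, we show that the regularity assumption of [12, Theorem 5.1], which involves only two corners of the uncertainty rectangle, does not imply (1.1). Flores-Bazán, García and Pérez [9] found a gap in its proof and left open the existence of a counterexample.

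Section 2 collects definitions and known tools. Section 3 solves robust quadratic systems in small subspaces. Section 4 constructs homogeneous systems that are hard to solve. Section 5 applies both to (QP) and ends with the counterexample.

## 2 Preliminaries on regularity and matrix–vector algorithms

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $\|\cdot\|$ for the spectral norm. Quadratic forms are identified with symmetric matrices. The *index* of a form on a subspace is the number of negative eigenvalues of its restriction. Positive constants $c,C$ depend only on quantities declared fixed and may change from line to line. The symbol $\widetilde O$ hides a factor $C\log(2n)\log^C(1/\varepsilon)$, and $\varepsilon$ is always small.

**Definition 2.1** Fix $k\ge1$, $l\ge0$ and $\kappa\ge1$. Problem (QP) is *normalized* if

- $\|A\|,\|B_0\|,|a|,|b_j|,|\beta|\le\kappa$, and $\|B_i\|\le\rho_i$ for $i\ge1$;
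- $B_0+\sum\mu_iB_i\succeq I/\kappa$ in every scenario;
- a point $x^\circ$ with $|x^\circ|\le\kappa$ is given such that $g(x^\circ;\mu,\delta)\le-1/\kappa$ in every scenario.

An *$\varepsilon$-solution* is a robust feasible point $x$ with $f(x)\le f^*+\varepsilon$.

An algorithm knows all vectors and scalars in the data. It learns the matrices by multiplying them with vectors of its choice, and it may be adaptive and randomized. Only these products are counted.

Put $F_\gamma(x,t)=\frac12x^TAx+ta^Tx-\gamma t^2$. Let $G_v(x,t)$ be the homogenization of $g$ at a vertex $v$ of $[-1,1]^{k+l}$. We call (QP) *regular* if the joint range of $F_{f^*}$ and all the $G_v$ on $\mathbb R^{n+1}$ is convex. The next lemma is the separation argument of [12], with all vertices included as in [9].

**Lemma 2.1** *A regular normalized problem has a certificate.*

*Proof* The system $F_{f^*}<0$, $G_v<0$ (all $v$) has no solution. For $t\neq0$ this follows from the definition of $f^*$, and for $t=0$ from $G_v(x,0)\ge0$. By separation, a nontrivial nonnegative combination of the forms is positive semidefinite. Evaluation at $(x^\circ,1)$ shows that $F_{f^*}$ has positive weight. Dividing by this weight and averaging the vertices gives (1.1). □

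**Lemma 2.2** (Krylov Methods, see [14] for (i)) *Let $M$ be symmetric with $\|M\|\le C$, and let $0<\pi<1/2$.*

(i) *With $O(\varepsilon^{-1/2}\log(n/\pi))$ products, the Lanczos method finds a unit vector $x$ with $x^TMx\le\lambda_{\min}(M)+\varepsilon$, with probability at least $1-\pi$.*

(ii) *If $M\succeq\varepsilon I$, conjugate gradients find $M^{-1}y$ within $\pi|y|$ with $O(\varepsilon^{-1/2}\log(1/(\pi\varepsilon)))$ products.*

We take $\pi$ to be a high power of $\varepsilon$. Then all calls below succeed together with probability at least $2/3$, and we assume that they do.

**Lemma 2.3** (Self-concordant Barrier [15]) *On the interior of every convex body $K\subset\mathbb R^q$ there is a smooth function $F$ with positive definite Hessian and the following properties. Write $|h|_z^2=h^T\nabla^2F(z)h$ and $E_z=\{h:|h|_z\le1\}$. Then*

(i) *$z+E_z\subset K$;*

(ii) *$\nabla F(z)^T(y-z)\le Cq$ for all $y\in K$;*

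(iii) *$\frac12|h|_z\le|h|_y\le2|h|_z$ whenever $|y-z|_z\le\frac12$.*

In the next two lemmas, $X$ is an $m\times q$ matrix of independent standard Gaussians.

**Lemma 2.4** (Gordon's Inequality [10]) *Let $Z$ be a nonempty set of unit vectors, and let $w(Z)=\mathbb E\sup_{z\in Z}h^Tz$ with $h\sim N(0,I_q)$. Each of the bounds*

$$
\inf_{z\in Z}|Xz|\ge\sqrt m-1-w(Z)-t,\qquad\|X\|\le\sqrt m+\sqrt q+t
$$

*holds with probability at least $1-e^{-t^2/2}$.*

**Lemma 2.5** (Wishart Decomposition, cf. [7]) *Suppose that a deterministic algorithm multiplies $W=X^TX$ with orthonormal vectors $q_1,\dots,q_T$, where $T<\min(m,q)$. Its first $t$ answers determine, and are determined by, vectors $R_1,\dots,R_t$ of the form*

$$
R_t=\chi_tq_t+g_t-\sum_{s\le t}(g_t^Tq_s)q_s .
$$

*Here $\chi_t\ge0$, $\chi_t^2\sim\chi^2_{m-t+1}$ and $g_t\sim N(0,I_q)$, independently of each other and of the past. Given all answers, $W-\sum_tR_tR_t^T$ is a standard Wishart matrix with $m-T$ degrees of freedom on $\{q_1,\dots,q_T\}^\perp$.*

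To see this, rotate the rows of $X$ so that $Xq_1$ lies on the first axis, take $R_1$ to be the first row, and repeat with the remaining rows. The components of $g_t$ along $q_1,\dots,q_t$ are auxiliary independent Gaussians.

## 3 Robust solvability in small subspaces

In this section $d$ is fixed and $M(p)$ is a symmetric matrix depending affinely on $p=(p_0,\dots,p_d)$. We assume

$$
\|M(0)\|\le C,\qquad\|M(p)-M(p')\|\le|p-p'|.
$$

Let $\Pi=\{p:|p_i|\le\sigma_i\}$ with $\sigma_i\le C$, and put $N_i=1+\sqrt{\sigma_i/\varepsilon}$.

That solvability of a quadratic system is governed by its combinations of small index is an idea of Agrachev; see [1]. We locate those combinations using an anisotropic version of the economical coverings of [3,5].

**Lemma 3.1** *Fix $\vartheta\in(0,1]$ and let $K\subset\Pi+3\varepsilon\mathbb B$ be a convex body. There is a set $Z\subset\operatorname{int}K$ of at most $C\log(1/\varepsilon)N_1\cdots N_d$ points with the following property. If $p+\vartheta\varepsilon\mathbb B\subset K$, then $p-z\in\vartheta(E_z\cap E_p)$ for some $z\in Z$.*

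*Proof* Among the points $z$ with $z+\vartheta\varepsilon\mathbb B\subset K$, choose a maximal set $Z$ for which the ellipsoids $z+\frac\vartheta8E_z$ are disjoint. Maximality and Lemma 2.3(iii) give the covering property.

These ellipsoids lie in $K'=\{p:p+\frac12\vartheta\varepsilon\mathbb B\subset K\}$. Hence

$$
|Z|\le C\int_{K'}\sqrt{\det\nabla^2F}.
$$

By Lemma 2.3(ii), $|\nabla F|\le C/\varepsilon$ on $K'$. Split $K'$ into the piece $K_1$ where $|\partial_0F|\le1$ and the $O(\log(1/\varepsilon))$ pieces $K_s$, $s=2,4,\dots$, where $s/2<|\partial_0F|\le s$.

Again by (ii), $K_s$ meets every line parallel to the $p_0$-axis in a set of length at most $C/s$. Therefore

$$
\operatorname{vol}K_s\le\frac Cs\prod_{i\ge1}(\sigma_i+\varepsilon),\qquad
\int_{K_s}\det\nabla^2F=\operatorname{vol}\nabla F(K_s)\le Cs\varepsilon^{-d}.
$$

The Cauchy–Schwarz inequality on each piece gives the bound. □

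**Proposition 3.1** *Fix an integer $r$. Let $U_0$ be a known subspace of bounded dimension, and let $S\succeq0$, with $\|S\|\le C$, be accessible by products. With $\widetilde O(\varepsilon^{-1/2}N_1\cdots N_d)$ products one can find a subspace $V\supset U_0$ of dimension $\widetilde O(N_1\cdots N_d)$ with the following property.*

*If $p\in\Pi$ and $M(p)$ has index at most $r$ on $V$, then there is a subspace $U$, with $U_0\subset U\subset V$, such that $N=M(p)+5\varepsilon I+S$ satisfies*

(1) *$N\succeq\varepsilon I+S$ on $U^\perp$;*

(2) *for each $u\in U$, the unique $\tilde u\in u+U^\perp$ with $N\tilde u\in U$ has $\operatorname{dist}(\tilde u,V)\le\varepsilon^3|u|$.*

*Proof* Start with $V=U_0$ and define

$$
K(V)=\operatorname{conv}\{p\in\Pi+\varepsilon\mathbb B:\ M(p)+\varepsilon I\text{ has index at most }r\text{ on }V\}.
$$

This compact set decreases as $V$ grows. It contains $p+\varepsilon\mathbb B$ for every $p$ as in the statement. By Carathéodory's theorem, at each point of $K(V)$ the form $M+\varepsilon I$ has index at most $R=(d+2)r$ on $V$.

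[Testing a point.] Given $y$, start with $U_y=\{0\}$. Apply Lemma 2.2(i) to $M(y)$ on $U_y^\perp$, obtaining a unit vector $x$. If $x^TM(y)x\ge-\varepsilon$, or if $U_y^\perp=\{0\}$, *accept* $y$. In that case $M(y)\succeq-2\varepsilon I$ on $U_y^\perp$.

Otherwise add $x$ and $M(y)x$ to $U_y$ and repeat. After $R+1$ such vectors, *reject* $y$ and add them to $V$. They are orthonormal and $M(y)$-orthogonal, so now $y\notin K(V)$.

[Locating the parameters of small index.] We use the following fact. If $D'\subset D$ are convex bodies with $\operatorname{vol}D'\ge\frac12\operatorname{vol}D$, then $D'$ contains a translate of $\vartheta(D-D)$, where $\vartheta>0$ depends only on $d$. Indeed, with $D$ in John's position, the width of $D'$, and hence its inradius, is bounded below.

Perform $C\log(1/\varepsilon)$ rounds. In each round, apply Lemma 3.1 to the current $K(V)$ with this $\vartheta$, and test all the resulting points. If $K(V)$ ever has empty interior, there is nothing to prove. Let $Y$ be the set of all accepted points.

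We claim that every $p$ as in the statement lies in $\operatorname{conv}Y+\varepsilon\mathbb B$. Otherwise, a closed half-space $\mathcal S$ contains $p+\varepsilon\mathbb B$ and misses $Y$. Let $K^j$ be $K(V)$ before round $j$, and let $D_j=K^j\cap\mathcal S$. Every $D_j$ contains $p+\varepsilon\mathbb B$, so $\operatorname{vol}D_{j+1}\ge\frac12\operatorname{vol}D_j$ in some round. Choose $y$ with

$$
y+\vartheta(D_j-D_j)\subset D_{j+1}.
$$

Then $y+\vartheta\varepsilon\mathbb B\subset K^j$. Moreover, the ellipsoid $E_y$ of $K^j$ is contained in $D_j-D_j$, since for $h\in E_y$ one of $y\pm h$ lies in $\mathcal S$. So some point tested in round $j$ lies in $D_{j+1}$. It was not accepted, as it lies in $\mathcal S$, and not rejected, as it lies in $K^{j+1}$. This contradiction proves the claim.

[Interpolation.] We may assume $Y\neq\emptyset$. Apply Lemma 3.1 to $K=\operatorname{conv}Y+2\varepsilon\mathbb B$ with $\vartheta=1/(2\sqrt{d+1})$. For each resulting point $z$, choose affine coordinates $s$ in which $z+E_z$ is the ball of radius $2\sqrt{d+1}$ about the origin. Then $[-2,2]^{d+1}\subset K$, and every $p$ as in the statement lies in the cube $[-1,1]^{d+1}$ of some $z$.

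Each vertex of the larger cube is within $2\varepsilon$ of a convex combination of $d+2$ accepted points. Let $U$ be the sum of $U_0$ and the subspaces $U_y$ of all these points. Its dimension is bounded, and by convexity (1) holds throughout the larger cube.

Let $N_\perp(s)$ be the restriction of $N$ to $U^\perp$. For $s\in[-1,1]^{d+1}$, positivity at $\pm2s$ gives

$$
\big\|N_\perp(0)^{-1/2}\big(N_\perp(s)-N_\perp(0)\big)N_\perp(0)^{-1/2}\big\|\le\tfrac12 .
$$

By the Neumann series, $\tilde u(s)$ is within $C\varepsilon^{-1}2^{-q}|u|$ of a vector polynomial of degree $q$ on this cube.

Take $q=C\log(1/\varepsilon)$. For $u$ in an orthonormal basis of $U$, compute $\tilde u$ to accuracy $\varepsilon^4$ at the $(q+1)^{d+1}$ tensor Chebyshev nodes, using Lemma 2.2(ii). Add these vectors and $U$ to $V$. The Lebesgue constant of the nodes is polynomially bounded in $q$, so (2) follows. Each covering point costs $\widetilde O(\varepsilon^{-1/2})$ products. □

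We now show that a positive semidefinite member of the family removes the factor $N_1$.

**Theorem 3.1** (Robust Solvability) *Let $d\ge1$. Consider a bounded number of matrices $H_v=M(p^v)+E_v$ of bounded norm, where $p^v\in\Pi$ and the $E_v$ are known symmetric matrices with range in a subspace $U_0$ of bounded dimension. Suppose that a convex combination $H_*\succeq0$ of them is given, and that some unit vector satisfies $x^TH_vx\le2\varepsilon$ for all $v$.*

*Then $\widetilde O(\varepsilon^{-1/2}N_2\cdots N_d)$ products suffice to find a unit vector with $x^TH_vx\le C\varepsilon\log(1/\varepsilon)$ for all $v$.*

*Proof* [Construction of the subspace.] Let $\ell=\log(1/\varepsilon)$ and $\eta=1/\ell$, and let $p^*$ be the parameter of $H_*$. Consider the $O(\ell^2)$ slices of $\Pi$ on which

$$
p_1-p_1^*\in\{0\}\cup\{\pm\varepsilon(1+\eta)^j:j=0,1,\dots\}.
$$

For each slice and each integer $i$ with $|i|\le2C_1\ell$, apply Proposition 3.1 to $M(p)-i\varepsilon I$ with $S=\eta H_*$. The constants $C_1$ and $r$ are specified below. Let $V$ be the sum of the resulting subspaces, and let $P$ be the orthogonal projector onto $V^\perp$.

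The restrictions of the $H_v$ to $V$ can be computed within the stated budget. It therefore suffices to show that $V$ contains the required vector.

[Deformation.] Put

$$
\Phi(x)=\varepsilon\log\sum_ve^{x^TH_vx/\varepsilon},\qquad
\varphi(\tau)=\min_{|x|=1}\{\Phi(x)+\tau|Px|^2\}.
$$

We have $0\le x^TH_*x\le\max_vx^TH_vx\le\Phi(x)$ and $\varphi(\varepsilon)\le C\varepsilon$. The function $\varphi$ is concave, and $\varphi'(\tau)=|Px|^2$ for almost every $\tau$, where $x$ is a minimizer.

Let $\varepsilon\le\tau\le\varepsilon^{-2}$, and suppose that $\varphi(\tau)\le C_1\varepsilon\ell$. A minimizer satisfies

$$
(H+\tau P)x=\theta x,
$$

where $H$ is the convex combination of the $H_v$ with weights proportional to $e^{x^TH_vx/\varepsilon}$. Since $\Phi(x)-C\varepsilon\le x^THx\le\Phi(x)$, we have $-C\varepsilon\le\theta\le C_1\varepsilon\ell$.

The Hessian of $\Phi$ differs from $2H$ by a matrix of bounded rank. By the second-order condition, the index of $H+\tau P-\theta I$ is at most a constant $r_0$. The same then holds for $H-\theta I$ on $V$. We take $r=r_0+\dim U_0$.

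[Moving to a slice.] There is $\eta'\in[0,\eta]$ such that

$$
\widetilde H:=\frac{H+\eta'H_*}{1+\eta'}=M(p)+E+E',
$$

where $p$ lies on a slice, $E$ has range in $U_0$, and $\|E'\|\le\varepsilon$. Put $\theta'=\theta/(1+\eta')$ and $\tau'=\tau/(1+\eta')$. Choose the integer $i$ with $\varepsilon\le\theta'-i\varepsilon<2\varepsilon$. Because $H_*\succeq0$,

$$
M(p)-i\varepsilon I\succeq\widetilde H-\theta'I-E\succeq\frac{H-\theta I}{1+\eta'}-E .
$$

So the left side has index at most $r$ on $V$. Proposition 3.1 supplies a subspace $U$ for $N=M(p)+(5-i)\varepsilon I+\eta H_*$. The stationarity equation becomes

$$
(N+E+\tau'P)x=y+\eta''H_*x,\qquad|y|\le8\varepsilon,\quad0\le\eta''\le2\eta.
$$

Let $u$ be the projection of $x$ onto $U$, and let $e=x-\tilde u\in U^\perp$. Since $Ex$ and $N\tilde u$ lie in $U$, multiplication by $e^T$ gives

$$
\varepsilon|e|^2+\eta e^TH_*e+\tau'e^TPx\le8\varepsilon|e|+2\eta\sqrt{e^TH_*e}\sqrt{x^TH_*x}.
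$$

Hence $\tau'e^TPx\le16\varepsilon+\eta x^TH_*x$. Also $e^TPx\ge|Px|^2-\varepsilon^3$. It follows that

$$
\tau\varphi'(\tau)\le33\varepsilon+2\eta\varphi(\tau).
$$

[Conclusion.] The variable $\log\tau$ ranges over an interval of length $3\ell$. By Gronwall's inequality, $\varphi(\tau)\le e^6(\varphi(\varepsilon)+99\varepsilon\ell)$ as long as $\varphi\le C_1\varepsilon\ell$. Choose $C_1$ so large that the first bound is smaller than the second. Then it holds up to $\tau=\varepsilon^{-2}$.

At this value of $\tau$, a minimizer has $\Phi(x)\le C\varepsilon\ell$ and $|Px|\le\varepsilon$. Its normalized projection onto $V$ is the required vector. □

## 4 Homogeneous systems that are hard to solve

We hide an approximate kernel vector in one of many principal submatrices of a Wishart matrix. The planting is a negative spike, as in [4]. The counting step in the next proof was suggested by the analysis of maximum overhang in [16].

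**Theorem 4.1** (Direct Sum) *Fix $C_0$. Let $\Lambda_1,\dots,\Lambda_N$ be diagonal positive semidefinite $q\times q$ matrices of trace one, with $\|\Lambda_j\|\le C_0/m$. Suppose that $\Gamma_{jj'}=m\operatorname{tr}(\Lambda_j\Lambda_{j'})$ satisfies*

$$
\Gamma_{jj}\le1+\Delta,\qquad\Gamma_{jj'}\le1\quad(j\ne j'),
$$

*where $0<\Delta\le1$. Let $\gamma\ge1$ and $W=X^TX$, where $X$ has $m$ rows.*

- *Under $\mathbb P_0$, the rows are independent $N(0,I)$.*
- *Under $\mathbb P_1$, an index $j$ is drawn uniformly, then $z\sim N(0,\Lambda_j)$, and then the rows independently from $N(0,(I+\gamma zz^T)^{-1})$.*

*If $m\ge C(\gamma N/\Delta)^C$, then for every algorithm using at most $N/(100\Delta)$ products with $W$, the two acceptance probabilities differ by at most $1/10$.*

*Proof* We may assume that the algorithm is deterministic and makes $T\le N/(100\Delta)$ orthonormal queries. Put $\Theta=\gamma N/\Delta$ and $\bar\gamma=\gamma/(1+\gamma)$. We write $o(1)$ for a quantity bounded by $C\Theta^Cm^{-1/4}$. These constants are fixed before $m$ is chosen.

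Work under $\mathbb P_0$ in the notation of Lemma 2.5. Let $Q,G,R$ have rows $q_t^T,g_t^T,R_t^T$, and put $h_{jt}=\sqrt m\,\Lambda_jg_t$. Each of the quantities

$$
\frac{\chi_t}{\sqrt m}-1,\qquad g_s^T\Lambda_jg_t-1_{s=t},\qquad h_{js}^Th_{j't}-\Gamma_{jj'}1_{s=t},
$$

and, for $s\le t$, each of $q_s^Tg_t/\sqrt m$ and $q_s^Th_{jt}$, has second moment at most $C\Theta^2/m$. Hence, with probability $1-o(1)$, all are at most $m^{-1/4}$ in absolute value. Fix an outcome in this event.

[Few indices are exposed.] Let $Y_j$ be the strictly lower triangular matrix with entries $q_s^Th_{jt}$ for $s>t$. Let $\omega=c\Theta^{-5}$. Call $j$ *exposed* if $|f_j+\bar\gamma Y_jf_j|\le\omega$ for some unit vector $f_j\in\mathbb R^T$.

Suppose that $N'\ge1$ indices are exposed, and put $M=\sum f_jf_j^T$, summing over these indices. For $s\le u$,

$$
M_{su}=-\bar\gamma\,q_s^Tv_u+O(N\omega)+o(1),\qquad
v_u=\sum_j\sum_{t<u}f_j(t)f_j(u)h_{jt}.
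$$

Bessel's inequality and the estimates for $h_{js}^Th_{j't}$ give

$$
\sum_{s\le u}M_{su}^2\le\sum_{t<u}\sum_{j,j'}\Gamma_{jj'}f_j(t)f_j(u)f_{j'}(t)f_{j'}(u)+O(TN^2\omega)+o(1).
$$

Sum over $u$ and double. The total error is at most $\Delta$, and $\Gamma_{jj'}\ge0$, so

$$
\|M\|_F^2+\sum_uM_{uu}^2\le\sum_{j,j'}\Gamma_{jj'}(f_j^Tf_{j'})^2+\Delta\le\|M\|_F^2+\Delta N'+\Delta.
$$

Since $\operatorname{tr}M=N'$, we obtain $N'^2/T\le2\Delta N'$. Thus $N'\le N/50$.

[The likelihood ratio.] Given $z$, the likelihood ratio of $X$ is $(1+\gamma|z|^2)^{m/2}e^{-\gamma z^TWz/2}$. By Lemma 2.5, the likelihood ratio of the answers is

$$
\mathcal L(z)=\frac{(1+\gamma|z|^2)^{m/2}\,e^{-\gamma|Rz|^2/2}}{(1+\gamma|z|^2-\gamma|Qz|^2)^{(m-T)/2}}.
$$

Using $1-s\le e^{-s}$, we get

$$
\mathcal L(z)\ge(1+\gamma|z|^2)^{T/2}\exp\Big(\frac{(m-T)\gamma|Qz|^2}{2(1+\gamma|z|^2)}-\frac\gamma2|Rz|^2\Big). \tag{4.1}
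$$

[Indices that are not exposed.] Let $j$ be such an index and let $z\sim N(0,\Lambda_j)$. Put $x=Gz$ and $y=\sqrt m\,Qz$. The covariance $\Sigma$ of $x$ is $I+o(1)$. Write

$$
z=z'+\Lambda_jG^T\Sigma^{-1}x,
$$

where $z'$ is independent of $x$. The matrix multiplying $x$ has norm $O(m^{-1/2})$. Moreover, $y=e+\widehat Yx$ with $e=\sqrt m\,Qz'$ and $\widehat Y=Y_j+o(1)$. Since $Y_j$ is strictly triangular and $j$ is not exposed,

$$
\|(I+\bar\gamma\widehat Y)^{-1}\|\le2/\omega,\qquad\det(I+\bar\gamma\widehat Y)=1+o(1).
$$

With probability at least $0.99$, we have $|e|^2\le CT$ and $|z'|^2=1+o(1)$. Fix such a $z'$ and change variables from $x$ to

$$
\zeta=\sqrt{1+\gamma}\,(x+\bar\gamma y).
$$

On the ball $|\zeta|\le10\sqrt T$, both $x$ and $y$ are bounded by $C\Theta^C$. There $|z|^2=1+o(1)$ and $Rz=x+y+o(1)$, and the density of $x$ is $1+o(1)$ times the standard Gaussian density. Combine (4.1) with the identity

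$$
|x|^2+\gamma|x+y|^2-\bar\gamma|y|^2=|\zeta|^2.
$$

The Jacobian cancels $(1+\gamma)^{T/2}$ up to a factor $1+o(1)$. Thus $\mathbb E[\mathcal L(z)\mid z']$ is at least $1-o(1)$ times the standard Gaussian measure of the ball, which is at least $0.99$. Hence $\mathbb E\mathcal L(z)\ge0.97$.

[Conclusion.] Averaging over $j$, the likelihood ratio of the answers is at least $0.95$ with $\mathbb P_0$-probability $1-o(1)$. So $\mathbb P_1(\mathcal A)\ge\mathbb P_0(\mathcal A)-1/10$ for every event $\mathcal A$ determined by the answers. Apply this to acceptance and to rejection. □

The next result encodes this search problem in $d+2$ known quadratic forms and one unknown positive semidefinite form.

**Proposition 4.1** *Fix $d\ge1$, and let $J,L$ be integers with $1\le J\le L$ and $L\ge C$. For some $n\le L^C$ there are quadratic forms $D_0,\dots,D_{d+1}$ on $\mathbb R^n$, of norm at most $C$, with*

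$$
D_0(x)+D_1(x)=|x|^2-2x_1^2,
$$

*and two distributions $\mathbb P_0,\mathbb P_1$ of a form $H\succeq0$, such that the following hold.*

(a) *With $\mathbb P_0$-probability at least $0.95$, every $x$ with $\max\{D_0(x),|D_1(x)|,\dots,|D_{d+1}(x)|\}\le cJ^{-2}|x|^2$ satisfies $H(x)\ge cL^{-2}|x|^2$.*

(b) *With $\mathbb P_1$-probability at least $0.95$, we have $\|H\|\le C$, the forms $H,D_0,\dots,D_{d+1}$ vanish at a common nonzero point, and their joint range is $[0,\infty)\times\mathbb R^{d+2}$.*

(c) *For every algorithm using at most $cJ^dL$ products with $H$, the two acceptance probabilities differ by at most $1/10$.*

*Proof* [The random matrix.] Put

$$
\eta=1/L,\qquad\theta=1/2000,\qquad s=4000d,\qquad S=ds^{d-1},
$$

and define $\ell_p(\xi)=\sum_{i=1}^dp^{i-1}\xi_i$ for $p=1,\dots,s$. Each $\ell_p$ has norm at most $S$. Two distinct points of $\{1,\dots,J\}^d$ agree under at most $d-1$ of these functions.

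Choose $n_0$ of the order of a large fixed power of $L$, such that $m=(1+\eta)n_0$ and $r=\theta\eta n_0/s$ are integers. The columns of $X$ consist of

- a central block of size $n_0$;
- label blocks $(p,i)$ of size $r$, for $1\le p\le s$ and $1\le i\le SJ$;
- a correction block of size $2m$.

There are at most $Cm$ columns. So $\|X\|\le C\sqrt m$ with probability at least $0.99$ under either distribution.

For $j\in\{1,\dots,J\}^d$, let $\Lambda_j$ have diagonal entries $(1-\eta)/n_0$ on the central block, $1/(\theta n_0)$ on the blocks $(p,\ell_p(j))$, and zero elsewhere. Its trace is one. If $j$ and $j'$ share $t$ label blocks, then

$$
\Gamma_{jj'}=(1+\eta)\Big((1-\eta)^2+\frac{t\eta}{2d}\Big).
$$

This is at most $1$ for $j\ne j'$, and at most $1+4000\eta$ for $j=j'$. Put

$$
h=\frac1{4\sqrt d\,J},\qquad\alpha=\frac{h^2}{S^2},\qquad\gamma=\frac{1000}{\alpha\eta^4},
$$

and take the distributions of Theorem 4.1 with $N=J^d$ and $\Delta=4000\eta$.

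[The forms.] The variables are

- $w=(w^\circ,w')$, indexed by the central and label columns;
- a vector $y_\nu\in\mathbb R^d$ for each coordinate $w_\nu$;
- $v\in\mathbb R^{2m}$, $u\in\mathbb R^d$ and scalars $v_0,\tau,\sigma$.

We restrict to the known subspace on which $\ell_p(y_\nu)=hiw_\nu$ for every $\nu$ in a block $(p,i)$. Define

$$
\begin{aligned}
H&=\tfrac1m\big|X(w^\circ,\,2\sqrt\eta\,w',\,\eta^2v)\big|^2,\\
D_0&=|w|^2+|u|^2-\tau^2,\\
D_1&=\sum_\nu|y_\nu|^2+|v|^2+v_0^2+\alpha\big(|w'|^2+\tfrac14\tau^2-|w^\circ|^2\big)+\tfrac14(\sigma^2-|u|^2),\\
\mathbf D&=(D_2,\dots,D_{d+1})=\sum_\nu w_\nu y_\nu-\tfrac12(\tau-\sigma)u .
\end{aligned}
$$

The sum $D_0+D_1$ is $-(1-\alpha/4)\tau^2$ plus a uniformly positive definite form in the other variables. A well-conditioned change of coordinates with $x_1=\sqrt{1-\alpha/4}\,\tau$ turns it into $|x|^2-2x_1^2$. One product with $H$ requires one product with $X^TX$, so (c) follows from Theorem 4.1.

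[A pointwise inequality.] For every $(\tau,u,\sigma)$ there is $\zeta$ with $|\zeta|\le1$ and

$$
|u|^2-\sigma^2-2(\tau-\sigma)\zeta^Tu+|\zeta|^2(\tau^2-|u|^2)\le0 .
$$

If $|u|<|\tau|$, take $\zeta=u/\tau$; the left side is then $-(\sigma-|u|^2/\tau)^2$. Otherwise, a suitable unit vector makes it $\tau^2-\sigma^2-2|u||\tau-\sigma|$. This is nonpositive because $\tau^2-\sigma^2\le2\tau(\tau-\sigma)$.

With $\xi=\zeta/2$, we obtain

$$
\sum_\nu|y_\nu-w_\nu\xi|^2+\alpha\big(|w'|^2+\tfrac14\tau^2-|w^\circ|^2\big)\le D_1-2\xi^T\mathbf D+|\xi|^2D_0. \tag{4.2}
$$

[Proof of (a).] Let $Z$ be the set of unit vectors $z$, supported on the central and label blocks, for which

$$
\sum_{p,i}\big(1+(\ell_p(\xi')-i)^2\big)|z_{p,i}|^2\le4\eta\quad\text{for some }\xi'\in\mathbb R^d.
$$

For every real $t$ we have $\sum_i(1+(t-i)^2)^{-1}\le5$. Hence $\sum_{p,i}|z_{p,i}|\le\sqrt{20s\eta}$ on $Z$. The expected largest norm of a label block of a standard Gaussian vector is at most $2\sqrt r$. Therefore

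$$
w(Z)\le\sqrt{n_0}+2\sqrt{20s\eta r}=\sqrt{n_0}\,(1+0.2\eta).
$$

Since $\sqrt m\ge\sqrt{n_0}(1+0.4\eta)$, Lemma 2.4 gives $|Xz|\ge0.1\eta\sqrt{n_0}$ throughout $Z$, with probability at least $0.99$.

Now let a unit vector $x$ satisfy the hypothesis of (a), with $c$ small. Then $\tau^2\ge x_1^2\ge2/5$, and the right side of (4.2) is at most $\alpha/20$. So

$$
|w^\circ|^2\ge\tfrac1{20},\qquad\sum_\nu|y_\nu-w_\nu\xi|^2+\alpha|w'|^2\le\alpha|w^\circ|^2.
$$

For $\nu$ in block $(p,i)$, the linear restriction gives

$$
|y_\nu-w_\nu\xi|^2\ge\alpha\big(\ell_p(\xi/h)-i\big)^2w_\nu^2 .
$$

Hence $(w^\circ,2\sqrt\eta\,w',0)$ is a multiple of a vector in $Z$. It follows that $\sqrt{H(x)}\ge c\eta-C\eta^2$, which proves (a).

[Proof of (b).] Let $z=(z^\circ,z',0)$ be the planted vector and $j$ its index. With probability at least $0.96$,

- $|z^\circ|^2\ge0.9$ and $|z'|^2\le1.2\eta$;
- $|Xz|^2\le2m/\gamma$;
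- the least singular value of the $m\times2m$ correction block is at least $\sqrt m/4$.

The first two statements are chi-square estimates. The third follows from Lemma 2.4, since the planting does not affect that block.

Put $\xi=hj$, so that $|\xi|\le1/4$, and take $\tau=1$, $u=2\xi$ and $\sigma=|u|^2$. Let $w$ be the positive multiple of $(z^\circ,z'/(2\sqrt\eta))$ with $|w|^2=1-|u|^2\ge3/4$. Set $y_\nu=w_\nu\xi$. The linear restrictions hold because of the support of $z$. Substitution gives $D_0=0$, $\mathbf D=0$ and

$$
D_1=|v|^2+v_0^2-\alpha\big(|w^\circ|^2-|w'|^2-\tfrac14\big).
$$

The last bracket is at least $1/8$, since $|w'|^2\le|w^\circ|^2/3$. Using the correction block, choose $v$ with $H=0$ and $|v|^2\le50/(\gamma\eta^4)=\alpha/20$. Then choose $v_0>0$ with $D_1=0$. This gives a common zero $x^*\ne0$.

Let $D=(D_0,\dots,D_{d+1})$. Its derivative at $x^*$ maps $\ker H$ onto $\mathbb R^{d+2}$. Indeed, varying $v_0$ changes only $D_1$. Varying a central $y_\nu$ with $w_\nu\neq0$ changes $\mathbf D$ arbitrarily and fixes $D_0$. Varying $\tau$ changes $D_0$.

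Given $b\ge0$ and $\mathbf b\in\mathbb R^{d+2}$, choose $\hat x$ with $H(\hat x)=b$. For small $t>0$, the implicit function theorem gives $e\in\ker H$ with $D(x^*+e+t\hat x)=t^2\mathbf b$. The point $(x^*+e+t\hat x)/t$ has $H=b$ and $D=\mathbf b$. So the joint range is the whole half-space. □

## 5 Recovery for uncertain non-homogeneous problems

We now return to (QP), beginning with the lower bound.

**Theorem 5.1** (Lower Bound under Regularity) *Fix $k\ge2$, $l\ge0$ and a sufficiently large $\kappa$, depending on $k$. Let $\varepsilon\le c\rho_k$. For some $n\le\varepsilon^{-C}$, every algorithm that finds an $\varepsilon$-solution of each regular normalized problem in $\mathbb R^n$ with probability at least $2/3$ uses, in the worst case, at least*

$$
c\,\varepsilon^{-1/2}(\rho_k/\varepsilon)^{(k-1)/2}
$$

*products with $A$. This remains true if it is given all other data, the value $f^*$ and a certificate.*

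*Proof* [The instances.] Write $\rho=\rho_k$. Apply Proposition 4.1 with

$$
d=k-1,\qquad L=\lfloor c_2\varepsilon^{-1/2}\rfloor,\qquad J=\lfloor c_2(\rho/\varepsilon)^{1/2}\rfloor .
$$

Put

$$
g_0(x)=|x|^2-4x_1+2=D_0(x)+D_1(x)+2(x_1-1)^2,
$$

and consider

$$
\min\ H(x)-g_0(x)+2\quad\text{s.t.}\quad g_0(x)+c_1\rho\sum_{i=1}^k\mu_iD_i(x)\le0\quad\forall\mu\in[-1,1]^k. \tag{5.1}
$$

Here $B_0=2I$, and only $A$ depends on $H$. Choose $c_1$ so small that $\|B_i\|\le\rho/(2k)$ for $i\ge1$. Whenever $\|H\|\le C$, the problem is normalized with $x^\circ=(2,0,\dots,0)$.

[Regularity.] Assume the event in Proposition 4.1(b). The common zero $x^*$ satisfies $|x^*|^2=2(x_1^*)^2$, so we may scale it to have $x_1^*=1$. It is then robust feasible with value $2$. Since $f+g_0=H+2\ge2$, we have $f^*=2$, and $\lambda=1$, $\mu=0$ is a certificate.

The homogenized forms of (5.1) are linear combinations of

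$$
H,\quad D_0+2(x_1-t)^2,\quad D_1,\ \dots,\ D_k.
$$

The joint range of these forms is the half-space $[0,\infty)\times\mathbb R^{k+1}$. So (5.1) is regular.

[Reduction to testing.] Let $x$ be robust feasible for (5.1) with $f(x)\le2+\varepsilon$. Then $|x|\ge2-\sqrt2$ and

$$
H(x)+c_1\rho\sum_{i=1}^k|D_i(x)|\le\varepsilon,\qquad D_0(x)\le-D_1(x).
$$

If $c_2$ is small, no such point exists on the event in Proposition 4.1(a).

Run the given algorithm within its budget, supplying the value $2$ and the pair $\lambda=1$, $\mu=0$. Using one more product, accept if its output is robust feasible and has value at most $2+\varepsilon$. This test accepts with probability at least $0.95\cdot\frac23$ under $\mathbb P_1$ and at most $0.05$ under $\mathbb P_0$. By Proposition 4.1(c), it uses more than $cJ^{k-1}L$ products. □

**Remark 5.1** In the regular instances (5.1), the certifying scenario is the nominal one. The robust and nominal problems have the same optimal value. The whole difficulty lies in finding a nearly optimal nominal point that is also robust feasible.

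**Theorem 5.2** (Robust Solution Recovery) *Fix $k\ge1$, $l\ge0$ and $\kappa$. Suppose that a normalized problem has a certificate, which need not be known. With probability at least $2/3$, one can compute $f^*$ within $\varepsilon$ using $\widetilde O(\varepsilon^{-1/2})$ products, and an $\varepsilon$-solution using*

$$
\widetilde O\Big(\varepsilon^{-1/2}\prod_{i=2}^k\big(1+\sqrt{\rho_i/\varepsilon}\big)\Big)
$$

*products.*

*Proof* The feasible set and $f^*$ are bounded by constants. Evaluating (1.1) at $x^\circ$ shows that the multiplier is bounded too. For a large constant $\Lambda$, let $\mathcal H_\gamma$ be the convex hull of $F_\gamma$ and the forms $F_\gamma+\Lambda G_v$. By (1.1), it has a positive semidefinite member whenever $\gamma\le f^*$.

[The value.] We extend the dual search of [11] in the standard way. The function $\lambda_{\min}$ is concave on $\mathcal H_\gamma$, and a Lanczos vector gives an affine majorant that is tight within $\varepsilon/8$ at the queried point. The centre-of-gravity method on the simplex of weights therefore maximizes it within $\varepsilon/4$, using $O(\log(1/\varepsilon))$ Lanczos runs.

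Accept $\gamma$ if the resulting estimate is at least $-\varepsilon/2$. Every $\gamma\le f^*$ is accepted. An accepted $\gamma$ comes with a member $\widehat H\succeq-\varepsilon I$, and evaluating $\widehat H$ at $(\bar x,1)$, for a robust solution $\bar x$, gives $\gamma\le f^*+C\varepsilon$. Bisection yields an accepted $\gamma$ with

$$
f^*-\varepsilon\le\gamma\le f^*+C\varepsilon.
$$

[The homogeneous system.] Apply Theorem 3.1, with $d=k$, to the generators of $\mathcal H_\gamma+\varepsilon I$ and to $H_*=\widehat H+\varepsilon I$. Its hypothesis on a unit vector is met by $(\bar x,1)/|(\bar x,1)|$.

The upper left blocks of the members of $\mathcal H_\gamma$ are $\frac12(A+\lambda B_0+\sum\lambda\mu_iB_i)$ with $0\le\lambda\le\Lambda$. We may thus take $p_0=C\lambda$ and $p_i=C\rho_i\lambda\mu_i$, so that $\sigma_i\le C\rho_i$ for $i\ge1$. The remaining blocks have range in

$$
U_0=\operatorname{span}\{(0,1),(a,0),(b_0,0),\dots,(b_l,0)\}.
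$$

Within the stated budget, we obtain a unit vector $(x,t)$ with

$$
F_\gamma(x,t)+\Lambda\max\{0,\max_vG_v(x,t)\}\le\varepsilon':=C\varepsilon\log(1/\varepsilon).
$$

[Dehomogenization.] Let $\Lambda\ge\Lambda_0:=\kappa^2+2\kappa$. At unit vectors with $t=0$ the left side is at least $1$, so $|t|\ge c$. Put $\hat x=x/t$ and $g_+=\max\{0,\max_{\mu,\delta}g\}$. Then

$$
f(\hat x)+\Lambda g_+(\hat x)\le f^*+C\varepsilon'\le f^*+1 .
$$

Since $f+\Lambda_0g_+$ is uniformly coercive, $|\hat x|$ is bounded independently of $\Lambda$.

Let $s=g_+(\hat x)/(g_+(\hat x)+1/\kappa)$. By convexity of the constraint, $\tilde x=(1-s)\hat x+sx^\circ$ is robust feasible. Moreover, $f(\tilde x)\le f(\hat x)+C'g_+(\hat x)$ with $C'$ independent of $\Lambda$. Taking $\Lambda\ge C'$ gives $f(\tilde x)\le f^*+C\varepsilon'$. Reducing $\varepsilon$ by a logarithmic factor completes the proof. □

Combining the two theorems with Lemma 2.1 gives the cost of recovery.

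**Corollary 5.1** *Fix $k\ge2$, $l\ge0$ and a sufficiently large $\kappa$. Let $\rho_2=\dots=\rho_k=\rho$ and $\varepsilon\le c\rho$. Over regular normalized problems of dimension at most $\varepsilon^{-C}$, with $C$ sufficiently large, the worst-case number of products needed for an $\varepsilon$-solution is*

$$
\varepsilon^{-1/2}(\rho/\varepsilon)^{(k-1)/2},
$$

*up to powers of $\log(1/\varepsilon)$. The same holds over all normalized problems of these dimensions that have a certificate.*

**Remark 5.2** For $k=1$, Theorem 5.2 gives the nominal cost $\widetilde O(\varepsilon^{-1/2})$. For $k=2$ and $\varepsilon\le c\rho_2$, the cost is $\sqrt{\rho_2}/\varepsilon$ up to logarithms. When $k\ge3$ and $\rho_2,\dots,\rho_k$ have different orders, we do not know whether the product in Theorem 5.2 is sharp.

Our last example shows that the definition of regularity cannot be restricted to two opposite vertices. It answers the question of [9].

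**Example 5.1** In $\mathbb R^2$, consider

$$
\min\ x_2^2-x_1^2\quad\text{s.t.}\quad\mu|x|^2+2\delta x_1-1\le0\quad\forall\mu\in[1,15],\ \delta\in[-1,1].
$$

The origin is strictly feasible. The robust constraint is $15|x|^2+2|x_1|\le1$, so $(1/5,0)$ is a robust solution and $f^*=-1/25$.

The regularity condition of [12] uses the corners $(1,-1)$ and $(15,1)$, whose homogenized forms are

$$
G^-=|x|^2-2x_1t-t^2,\qquad G^+=15|x|^2+2x_1t-t^2.
$$

The form $G^+-3G^-=12|x|^2+8x_1t+2t^2$ is positive definite on $\mathbb R^3$. By Polyak's theorem [17], three forms in at least three variables with a definite linear combination have a convex joint range. So the assumptions of [12, Theorem 5.1 and Corollary 5.1] hold.

However, (1.1) requires the Lagrangian to be convex. This gives $\lambda\mu\ge1$, and hence $\lambda\ge1/15$. At $x=0$, (1.1) requires $\lambda\le1/25$. So no certificate exists, and the conclusion of both statements fails.
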